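\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eq}{\mathsf{eq}}
\newcommand{\any}{\mathsf{any}}

\begin{document}

\title{The Cost of Addressing in Combinatorial\\Motif-Based DNA Storage with Large Libraries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Capacity results for combinatorial motif-based DNA storage assume that every read has been traced to its block, which current pipelines pay for with synthesis cycles that carry only an address. We determine how much of this overhead can be recovered when the library size $n$ grows and the number $L$ of cycles is fixed. In our model, $B\ll n^{L-1}$ blocks share a pool, each yields a Poisson number of unlabelled reads with mean $R$, and motifs suffer independent uniform interference. For $R$ proportional to $n$ and $n^{s-1}\ll B\ll n^s$ with integer $s$, we find the first-order capacity for both equal and arbitrary mixing proportions. With equal proportions, dedicated address cycles attain it. For $R\gg n$ and equal proportions, the capacity is $(L-s+o(1))n$ bits per block whenever $n^{s-1}\ll Bn/R\ll n^s$, so an address cycle can be traded for a factor of order $n$ in coverage, and for no less. In particular, approaching $Ln$ bits per block with equal proportions takes order $Bn$ reads per block. One concentrated pilot motif per cycle reduces this to order $n$.
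\end{abstract}

\section{Introduction}
\label{sec:intro}

Deoxyribonucleic acid (DNA) keeps data for a long time in very little space, but it is expensive to write. Combinatorial motif-based storage lowers the writing cost by assembling strands from a library of $n$ prefabricated pieces, called \textit{motifs}~\cite{Yan,Preuss}. Each synthesis cycle releases a subset of the library into the reaction, and each growing strand picks up one member of the subset at random. A cycle can therefore carry nearly $n$ bits, against $\log_2 n$ bits for a single motif.

Sokolovskii \textit{et al.}~\cite{Sok} model the reading of one cycle by the Coupon Collector Channel. They evaluate its capacity, approach it with spatially coupled codes, and relate it to the prices of synthesis and sequencing. Codes for worst-case errors are studied in~\cite{Ye}. These works start from reads that are already grouped by block. In the pipeline of~\cite{Sok}, the grouping relies on two of the ten cycles in a block, each of which holds a single address motif, and the design of these addresses is explicitly set aside. Their cost is considerable. A pool of $B$ blocks needs $\lceil\log_n B\rceil$ address cycles, and each one gives up about $n$ bits. The order of the blocks, in contrast, is worth only about $\log_2 B$ bits per block. It is natural to ask whether better codes can recover the difference.

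For conventional synthesis, Heckel \textit{et al.}~\cite{Heckel} show that explicit indices are optimal when reads are noiseless. Capacity bounds for several noisy reads per strand are given in~\cite{Lenz,WM}, and Liu and Raviv~\cite{LR} settle the case of one read through a binary symmetric channel. These results do not answer our question, for two reasons. First, they fix the alphabet and let the strands grow, whereas motif-based storage keeps strands short and gains density from a larger library. Second, they keep the mean coverage bounded, whereas a large combinatorial symbol takes order $n$ reads to collect. Frequency-based channels~\cite{GSW,GSW2} do concern short strands, but their encoder sets the abundance of every strand separately. A combinatorial block can only produce a product distribution.

Here we fix the number $L$ of cycles, let $n\to\infty$, and give the decoder only the unlabelled reads of the pool (Section~\ref{sec:model}). Each block yields a Poisson number of reads with mean $R$, and we assume $B=o(n^{L-1})$. For $R$ proportional to $n$, we derive the first-order capacity (Section~\ref{sse:linear}). If motifs are mixed in equal proportions, as in~\cite{Sok}, no code improves on a format with dedicated address cycles and a suitably chosen subset size. For $R/n\to\infty$, the equal-proportion capacity is a staircase: every further factor of $n$ in coverage frees exactly one address cycle (Section~\ref{sse:staircase}). This determines the lowest price per bit when synthesis is expensive (Section~\ref{sse:cost}). Both capacity theorems exclude the transition windows in which $Bn/R$ is within a constant factor of an integer power of $n$. Section~\ref{sec:codes} gives the matching coding schemes. One of them uses unequal proportions~\cite{Anavy} to approach $Ln$ bits per block with order $n$ reads, where every equal-proportion code needs order $Bn$. Section~\ref{sec:results} evaluates the limits for ten-cycle blocks.

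Several of our tools come from earlier work. The converse approximates the distribution of the reads by a member of a finite family, as in Yang and Barron~\cite{YB} and, for shuffling channels, in~\cite{LR}. We build the family by Maurey's sampling method~\cite{Pisier}. The passage from histograms to Poisson channels also underlies~\cite{GSW}. Our equal-proportion pilots adapt Walsh signatures from code-division multiple access~\cite{Verdu}.

\section{Pooled Motif-Based DNA Storage}
\label{sec:model}

\subsection{General Principle}

Let $\cM$ be a library of $n$ motifs. A \textit{symbol} is a probability vector $x$ on $\cM$ that lists the proportions used in one cycle. Under \textit{equal proportions}, $x$ must be uniform on a non-empty subset of $\cM$, whose size we denote by $|x|$. This covers both the address symbols and the payload symbols of~\cite{Sok}. Under \textit{arbitrary proportions}, every probability vector is allowed. A \textit{block} is a tuple $\bx=(x_1,\ldots,x_L)$ of symbols, and a \textit{pool} consists of $B$ blocks. The blocks need not be distinct, and they need not contain addresses.

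Each block independently yields a Poisson number of reads with mean $R$. A read of $\bx$ is a string $\by\in\cM^L$ with independent entries,
\begin{equation}
\label{eq:read}
\Prob(y_j=v)=(1-\rho)\,x_j(v)+\rho/n\,.
\end{equation}
Here $\rho\in[0,1)$ is the interference rate of~\cite{Sok}, which we apply independently to every motif of a read. The decoder observes the histogram $Y$ of all reads and is not told which block produced which read. If it were told, a cycle with $|x_j|=k$ would be the Coupon Collector Channel $\mathsf{CC}(n,k,\cdot,\rho)$ with a Poisson number of reads.

\subsection{Rate and Capacity}

We fix $L\ge2$ and $\rho$, and let $B$ and $R$ depend on $n\to\infty$. We write $a\ll b$ for $a/b\to0$, and logarithms are binary. A code assigns a pool to each of $M$ equally likely messages, and its \textit{rate} is
\begin{equation}
\tau=\frac{\log M}{Bn}\,.
\end{equation}
One unit of rate corresponds to one fully used combinatorial cycle, so reliable equal-proportion codes have $\tau\le L+o(1)$. A number is \textit{achievable} if some sequence of codes with vanishing error probability has $\liminf\tau$ at least that number. The supremum of achievable rates is denoted by $\cC_\eq$ for equal proportions and by $\cC_\any$ for arbitrary proportions.

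We use the binary entropy function $h_2$ and
\[
G(t)=(1+t)\log(1+t)-t\log t\,,
\]
the largest entropy of a non-negative integer random variable with mean at most $t$. The function $G$ is concave and increasing, and $G(0)=0$.

\section{Pooled Coupon Collector Channels}
\label{sec:channel}

\subsection{Capacity at Linear Coverage}
\label{sse:linear}

Suppose that $R/n\to\sigma\in(0,\infty)$. For a random variable $U\ge0$, let
\[
J(U;E,\nu)=I(U;Z)\,,\qquad Z\,|\,U\sim\mathrm{Poisson}(EU+\nu)\,.
\]
Let $c_\any(E,\nu)$ be the supremum of $J$ over all $U$ with mean $1$. This is the capacity of the discrete-time Poisson channel with mean input $E$ and dark current $\nu$. Let $c_\eq(E,\nu)$ be the supremum over \textit{on-off} inputs, which equal $1/\kappa$ with some probability $\kappa\in(0,1]$ and $0$ otherwise.

Fix an integer $s\ge1$. For $\theta\in[0,1]^L$, consider independent events with probabilities $(1-\rho)\theta_i$, $i\ne j$, and let $\pi_j(\theta)$ be the probability that at least $s$ of them occur. Put
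\begin{equation}
\label{eq:params}
\begin{aligned}
E_j(\theta)&=\sigma\,\pi_j(\theta)\,(1-\rho)(1-\theta_j)\,,\\
\nu_j(\theta)&=\sigma\,\pi_j(\theta)\,\rho\,.
\end{aligned}
\end{equation}
One may think of $\theta_j$ as the share of cycle $j$ that is spent on addressing.

\begin{theorem}
\label{thm:linear}
Let $1\le s\le L-1$, $n^{s-1}\ll B\ll n^s$, and $R/n\to\sigma\in(0,\infty)$. Then
\begin{align}
\cC_\any&=\sup_{\theta\in[0,1]^L}\sum_{j=1}^L c_\any\big(E_j(\theta),\nu_j(\theta)\big)\,,\label{eq:cany}\\
\cC_\eq&=\max_{\theta\in\{0,1\}^L}\sum_{j=1}^L c_\eq\big(E_j(\theta),\nu_j(\theta)\big)\,.\label{eq:ceq}
\end{align}
\end{theorem}

A vector $\theta\in\{0,1\}^L$ with $a$ ones describes a format with $a$ dedicated address cycles. With $p_a=\Prob(\mathrm{Bin}(a,1-\rho)\ge s)$, formula~\eqref{eq:ceq} becomes
\begin{equation}
\label{eq:ceq2}
\cC_\eq=\max_{s\le a<L}\,(L-a)\,c_\eq\big((1-\rho)\sigma p_a,\,\rho\sigma p_a\big)\,.
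\end{equation}
Without interference, the maximum is at $a=s=\lceil\log_nB\rceil$, the format used in~\cite{Sok}.

The proof needs a decomposition of the reads and two lemmas. Fix an integer $K\ge2$. Call a motif $v$ \textit{heavy} in $x_j$ if $x_j(v)>K/n$ and \textit{light} otherwise, so that at most $n/K$ motifs are heavy. Write the distribution~\eqref{eq:read} as $(f_j^++f_j^-)/n$, where
\begin{equation}
\begin{aligned}
f_j^+(v)&=(1-\rho)\,n x_j(v)\,\one\{v\text{ heavy}\}\le n\,,\\
f_j^-(v)&=(1-\rho)\,n x_j(v)\,\one\{v\text{ light}\}+\rho\le K\,.
\end{aligned}
\end{equation}
Tag each entry of a read with $+$ or $-$ according to the part from which it was drawn. A read is \textit{addressed} if at least $s$ of its tags are $+$, and \textit{anonymous} otherwise.

Let $X=(X_1,\ldots,X_B)$ be the pool of a random message. Let $Y_0$ be the histogram of all anonymous reads, and let $Y_b$ list the addressed reads of block $b$ with their tags. By Poisson thinning, $Y_0,\ldots,Y_B$ are independent given $X$. They also determine $Y$, so
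\begin{equation}
\label{eq:split}
I(X;Y)\le I(X;Y_0)+\sum_{b=1}^B I(X_b;Y_b)\,.
\end{equation}
The first lemma bounds the information in the anonymous reads, however the blocks are correlated.

\begin{lemma}
\label{lem:anon}
For every code, with equal or arbitrary proportions, and all $n,B,R$ and $s\ge1$,
\begin{equation}
\label{eq:anon}
I(X;Y_0)\le 6\sqrt{L\,(2K)^L\,BR\,n^s}\,.
\end{equation}
For fixed $K$, this is $o(Bn)$ whenever $Bn/R\gg n^{s-1}$.
\end{lemma}

\begin{proof}
For one block, put
\begin{equation}
\label{eq:g}
g(\by)=\sum_{\substack{T\subseteq\{1,\ldots,L\}\\|T|<s}}\ \prod_{j\in T}f_j^+(y_j)\prod_{j\notin T}f_j^-(y_j)\,.
\end{equation}
Fix a pool, and let $\bar g$ be the average of $g$ over its blocks. The entries of $Y_0$ are independent Poisson variables with means $BRn^{-L}\bar g(\by)$.

Pick a block uniformly at random. Round each of its values $f_j^\pm(v)$ to a neighbouring integer, independently and without bias, and let $\hat g$ be the resulting function~\eqref{eq:g}. Then
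\[
\E\hat g=\bar g\,,\qquad 0\le\hat g\le\Lambda:=(2K)^Ln^{s-1}\,.
\]
The $2n$ rounded values of one cycle are non-negative integers with sum at most $3n$, which leaves at most $\binom{5n}{2n}\le2^{5n}$ possibilities. Hence $\hat g$ lies in a family of at most $2^{5nL}$ functions that does not depend on the pool.

Take independent copies $\hat g_1,\ldots,\hat g_{m+1}$ and set
\[
\tilde g=\frac{\hat g_1+\cdots+\hat g_m+\Lambda}{m+1}\,.
\]
At every $\by$, with the convention $0/0=0$, symmetry gives
\[
\E\,\frac{\bar g}{\tilde g}=\E\,\frac{\hat g_{m+1}}{\tilde g}
\le(m+1)\,\E\,\frac{\hat g_{m+1}}{\hat g_1+\cdots+\hat g_{m+1}}\le1\,.
\]
By Jensen's inequality, $\E[\bar g\ln(\bar g/\tilde g)]\le0$. Also, $\E\tilde g-\bar g\le\Lambda/(m+1)$. The relative entropy between the Poisson histograms defined by $\bar g$ and by $\tilde g$ equals
\[
(\log e)\,BRn^{-L}\sum_{\by}\Big(\bar g\ln\frac{\bar g}{\tilde g}-\bar g+\tilde g\Big)(\by)\,.
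\]
For some realisation of $\tilde g$, it is therefore at most $(\log e)BR\Lambda/(m+1)$.

Over all pools, there are at most $2^{5nLm}$ possible functions $\tilde g$. Let $Q$ be the uniform mixture of the corresponding histogram distributions. Since $I(X;Y_0)$ is at most the mean relative entropy from the law of $Y_0$ given $X$ to $Q$,
\[
I(X;Y_0)\le5nLm+\frac{(\log e)BR\Lambda}{m+1}\,.
\]
Choosing $m=\big\lfloor\sqrt{(\log e)BR\Lambda/(5nL)}\big\rfloor$ and using $2\sqrt{5\log e}<6$ gives~\eqref{eq:anon}.
\end{proof}

\begin{lemma}
\label{lem:couple}
Let $W$ be a random variable, and let $Z,Z'$ be non-negative integer random variables with finite means and $\E|Z-Z'|\le\eta$. Then
\[
|I(W;Z)-I(W;Z')|\le G(\eta)+\eta\,.
\]
The same bound holds if, given $W$, the variables $Z,Z'$ are Poisson with means $A,A'$ such that $\E|A-A'|\le\eta$.
\end{lemma}

\begin{proof}
Each of $Z,Z'$ is determined by the other and by $Z-Z'$, so the left-hand side is at most $H(Z-Z')$. The magnitude of $Z-Z'$ contributes at most $G(\eta)$ to this entropy, and its sign at most $\eta$. Poisson variables can be coupled so that $|Z-Z'|$ is Poisson with mean $|A-A'|$, which gives the second claim.
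\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Achievability is Proposition~\ref{prop:spike} below. For the converse, Lemma~\ref{lem:anon} gives $I(X;Y_0)=o(Bn)$, so it remains to bound $I(X_b;Y_b)$ for one block $b$. We first separate the cycles and then the motifs. All error terms are uniform in $b$ and in the code.

\textit{Separating the cycles.} Let $N$ record how many addressed reads of the block have each tag pattern. Then $H(N)\le2^LG(R)=O(\log n)$. Let $Z_j^\pm(v)$ count the addressed reads whose $j$-th entry is $v$ with tag $\pm$. Given $X_b$ and $N$, all entries of these reads are independent, and the law of an entry depends only on its cycle and its tag. Hence, given $N$, the pairs $(Z_j^+,Z_j^-)$ form a sufficient statistic for $X_b$, and they are independent across $j$ given $(X_b,N)$. It follows that
\[
I(X_b;Y_b)\le H(N)+\sum_{j}I(X_b;Z_j^+,Z_j^-\,|\,N)\,.
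\]

Let $\theta_j$ be the total mass of the heavy motifs in the $j$-th symbol of $X_b$, and let $\hat\theta$ be $\theta$ rounded down to multiples of $1/n$. For arbitrary proportions, put $S=\hat\theta$. For equal proportions, let $S$ list the sizes $|x_j|$. In that case the motifs of a subset are either all heavy or all light, so $S$ determines $\hat\theta=\theta\in\{0,1\}^L$. In both cases $H(S)=O(\log n)$. Bounding each summand above by $I(X_b;S,Z_j^-,N,Z_j^+)$ and applying the chain rule, we obtain
\begin{equation}
\label{eq:cycles}
\begin{aligned}
I(X_b;Y_b)\le{}&\sum_j\big[H(Z_j^+)+I(X_b;Z_j^-|S)\big]\\
&+O(\log n)\,.
\end{aligned}
\end{equation}

\textit{Heavy motifs.} Let $V$ be uniform on $\cM$ and independent of everything else. The variable $Z_j^+(V)$ has mean at most $R/n$ and is non-zero with probability $p\le1/K$. Its entropy is thus at most $h_2(p)+p\,G(R/(np))$, which is increasing for $p\le1/2$. Therefore
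\begin{equation}
\label{eq:heavy}
H(Z_j^+)\le nH\big(Z_j^+(V)\big)\le n\,(\varepsilon_K+o(1))\,,
\end{equation}
where $\varepsilon_K=h_2(1/K)+G(\sigma K)/K$ tends to $0$ as $K\to\infty$.

\textit{Light motifs.} A read with tag $-$ in cycle $j$ is addressed exactly when at least $s$ of its other tags are $+$. Given $X_b$, the counts $Z_j^-(v)$, $v\in\cM$, are therefore independent Poisson variables with means $R\,\pi_j(\theta)f_j^-(v)/n$. This conditional independence gives
\begin{equation}
\label{eq:single}
\begin{aligned}
I(X_b;Z_j^-|S)&\le\sum_vI\big(X_b;Z_j^-(v)\,|\,S\big)\\
&\le n\,I\big(X_b,V;Z_j^-(V)\,|\,S\big)\,.
\end{aligned}
\end{equation}
Put $U=nx_j(V)\one\{V\text{ light}\}/(1-\theta_j)$, with $U=1$ if $\theta_j=1$. Then $\E[U|X_b]=1$. For equal proportions, $U$ is an on-off input given $S$. The mean of $Z_j^-(V)$ given $(X_b,V)$ is
\[
A=\frac{R}{n\sigma}\big(E_j(\theta)U+\nu_j(\theta)\big)\,.
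\]
Compare it with $A'=E_j(\hat\theta)U+\nu_j(\hat\theta)$. The functions~\eqref{eq:params} are polynomials in $\theta$, so $\E[\,|A-A'|\mid S\,]=o(1)$ uniformly in $S$. Lemma~\ref{lem:couple} and~\eqref{eq:single} yield
\begin{equation}
\label{eq:light}
I(X_b;Z_j^-|S)\le n\,\E\,c\big(E_j(\hat\theta),\nu_j(\hat\theta)\big)+o(n)\,,
\end{equation}
where $c$ stands for $c_\any$ or $c_\eq$ as appropriate.

The same $\hat\theta$ appears in~\eqref{eq:light} for every $j$. Let $F$ be the right-hand side of~\eqref{eq:cany} or~\eqref{eq:ceq}. Substituting~\eqref{eq:heavy} and~\eqref{eq:light} into~\eqref{eq:cycles}, and the result into~\eqref{eq:split}, gives
\[
I(X;Y)\le Bn\,(F+L\varepsilon_K+o(1))\,.
\]
Fano's inequality and $K\to\infty$ complete the proof.
\end{proof}

\subsection{Capacity at Superlinear Coverage}
\label{sse:staircase}

When $R\gg n$, further reads add nothing to the first-order rate of an equal-proportion format with fixed address cycles. They can, however, take the place of those cycles.

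\begin{theorem}
\label{thm:stair}
Let $0\le s\le L-1$, and assume equal proportions.
\begin{enumerate}
\item If $s=0$ or $Bn/R\gg n^{s-1}$, then every sequence of codes with vanishing error probability has $\tau\le L-s+o(1)$.
\item If $Bn/R\ll n^s$, $R\gg n$, and $B\ll n^{L-1}$, then $L-s$ is achievable.
\end{enumerate}
When both sets of conditions hold, $\cC_\eq=L-s$.
\end{theorem}

\begin{proof}
The second claim is proved in Section~\ref{sse:walsh}. The first is immediate for $s=0$, so let $s\ge1$. A block produces addressed reads only if at least $s$ of its symbols have size below $n/K$. There are at most $2^L\,2^{(L-s)n+snh_2(1/K)}$ such blocks, and all other blocks give an empty $Y_b$. Hence
\[
I(X_b;Y_b)\le(L-s)n+snh_2(1/K)+L+1\,.
\]
By~\eqref{eq:split}, Lemma~\ref{lem:anon}, and Fano's inequality, a code with error probability $P_\mathsf{e}$ satisfies
\begin{equation}
\label{eq:finite}
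\begin{aligned}
(1-P_\mathsf{e})\,\tau\le{}&L-s+s\,h_2(1/K)+\frac{L+2}{n}\\
&+6\sqrt{\frac{L(2K)^Ln^{s-1}}{Bn/R}}\,.
\end{aligned}
\end{equation}
Let $n\to\infty$ and then $K\to\infty$.
\end{proof}

For example, take $B=\lfloor n^{L-3/2}\rfloor$. The addressed format spends $L-1$ cycles on addresses and has rate at most $1$ at any coverage. With $R=n^{1+i}$ for an integer $1\le i\le L-1$, the capacity is $1+i$. The largest gain is thus a factor of $L$, and the level of interference does not affect it.

The coverage needed for this gain depends strongly on the mixing rule.

\begin{corollary}
\label{cor:gap}
Let $B\ll n^{L-1}$ and $0<\varepsilon<1$. With equal proportions, rate $L-\varepsilon$ is achievable if $R\gg Bn$, and only if $R=\Omega(Bn)$. If each symbol may combine one motif at proportion $1/2$ with an equally mixed subset, then rate $L-\varepsilon$ is achievable with $R=\sigma n$, where $\sigma$ depends only on $L$, $\rho$, and $\varepsilon$.
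\end{corollary}

\begin{proof}
Sufficiency of $R\gg Bn$ is Theorem~\ref{thm:stair} with $s=0$. If $Bn/R\to\infty$ along a subsequence, then~\eqref{eq:finite} with $s=1$ gives $\tau\le L-1+o(1)$ along it, which proves necessity. For the last claim, apply Proposition~\ref{prop:spike} with $s=L-1$, all $\theta_j=1/2$, and on-off inputs with $\kappa=1/2$. As $\sigma\to\infty$, the output $Z/\sigma$ concentrates at two distinct values for the two inputs, so each term $J$ tends to $1$.
\end{proof}

\subsection{Read-Write Cost Trade-Off}
\label{sse:cost}

As in~\cite{Heckel,Sok}, let $p_\mathsf{w}$ be the price of one synthesis cycle, let $p_\mathsf{r}$ be the price of reading one motif, and put $\lambda=p_\mathsf{w}/p_\mathsf{r}$. Charging for all $L$ cycles, the price of an information bit is
\[
P=\frac{BL(p_\mathsf{w}+Rp_\mathsf{r})}{\log M}=\frac{p_\mathsf{w}}{n}\cdot\frac{L}{\tau}\Big(1+\frac R\lambda\Big)\,.
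\]

\begin{corollary}
Assume equal proportions, $\lambda\gg n$, $B\ll n^{L-1}$, and $n^{s-1}\ll Bn/\lambda\ll n^s$ with $1\le s\le L-1$. The lowest price over all coverages and all sequences of codes with vanishing error probability is
\[
P=(1+o(1))\,\frac{p_\mathsf{w}}{n}\cdot\frac{L}{L-s}\,.
\]
\end{corollary}

\begin{proof}
The coverage $R=\sqrt{\lambda\max\{n,Bn^{1-s}\}}$ is $o(\lambda)$ and meets the conditions of the second part of Theorem~\ref{thm:stair}, so it attains this price. Conversely, if $R\le L\lambda$, then~\eqref{eq:finite} gives $\tau\le L-s+o(1)$. If $R>L\lambda$, then $\tau\le L+o(1)$ gives the higher price $P\ge(L+1-o(1))p_\mathsf{w}/n$.
\end{proof}

\section{Codes for the Pooled Channels}
\label{sec:codes}

\subsection{Single-Motif Pilots}
\label{sse:spike}

The first scheme gives each block one \textit{pilot} motif per cycle and mixes it in at proportion $\theta_j$. The case $\theta_j=1$ is an ordinary address cycle.

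\begin{proposition}
\label{prop:spike}
Let $1\le s\le L-1$, $B\ll n^s$, and $R/n\to\sigma\in(0,\infty)$. For every $\theta\in[0,1]^L$ and all inputs $U_1,\ldots,U_L\ge0$ with mean $1$, the rate
\[
\sum_jJ\big(U_j;E_j(\theta),\nu_j(\theta)\big)
\]
is achievable. If the inputs are on-off, every symbol in cycle $j$ combines one motif at proportion $\theta_j$ with an equally mixed subset. If moreover $\theta\in\{0,1\}^L$, the code uses equal proportions.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:couple}, we may round each $U_j$ down to finitely many values and cap the Poisson output at a constant, at an arbitrarily small loss in $J$. Denote the resulting mutual informations by $J_j$. On-off inputs need no rounding, and we may assume that they have $\kappa<1$, since $\kappa=1$ carries no information. Fix $\varepsilon\in(0,1)$. Reserve $w=\lceil\varepsilon n\rceil$ motifs, and call the other $n-w$ \textit{data} motifs.

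\textit{Encoding.} For every block $b$ and cycle $j$, choose a pilot independently and uniformly among the reserved motifs. For every cycle $j$, draw an independent codebook of length $D=B(n-w)$ and rate $\max\{J_j-\varepsilon,0\}$, whose letters are independent copies of $U_j$. The message selects one codeword per cycle. Its letters $u_{b,v}$ are indexed by a block $b$ and a data motif $v$.

The letters of block $b$ in cycle $j$ define a probability vector $z$. In general, put $z(v)=u_{b,v}/n$ on the data motifs and spread the remaining mass evenly over the reserved motifs. For an on-off input, instead pad the set $\{v:u_{b,v}>0\}$ with reserved motifs to size $\lfloor\kappa n\rfloor$, and let $z$ be uniform on the padded set. By Hoeffding's inequality, either operation is possible with probability $1-e^{-\Omega(n)}$. If it fails, let $z$ be uniform on $\cM$. Since $B$ is polynomial in $n$, the probability of any failure vanishes. The stored symbol is $(1-\theta_j)z$ plus mass $\theta_j$ on the pilot.

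\textit{Assigning the reads.} The decoder assigns a read to $(b,j)$ if it shows the pilots of $b$ in at least $s$ cycles other than $j$. Let $\hat Z_{b,j}(v)$ count the reads assigned to $(b,j)$ whose $j$-th entry is the data motif $v$.

Call an entry \textit{marked} if it escaped interference and was drawn from the pilot mass. Let $Z_{b,j}(v)$ count the reads that come from block $b$, have $j$-th entry $v$, and have at least $s$ marked entries elsewhere. For a fixed $j$ and a pool with no encoding failure, these counts are independent Poisson variables with means $E_j(\theta)u_{b,v}+\nu_j(\theta)+o(1)$.

Clearly $\hat Z\ge Z$, and the excess has two sources. A read of $b$ may show a pilot of $b$ in an unmarked entry, which has probability $O(1/n)$. A read of another block may match $s$ pilots of $b$. Such a read is independent of these pilots, so this has probability at most $2^Lw^{-s}$. The expected excess, summed over all $b$, $j$, and $v$, is thus at most
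\[
LBR\,\big(O(1/n)+2^LBw^{-s}\big)=o(Bn)\,.
\]
With probability tending to $1$, the arrays $\hat Z$ and $Z$ therefore differ in $o(D)$ positions.

\textit{Decoding.} For each cycle, the decoder caps the counts $\hat Z_{b,j}(v)$. It then looks for the unique codeword whose joint type with the capped counts is within $\delta$ of the joint distribution that defines $J_j$. By the law of large numbers and the bound on the excess, the transmitted codeword passes with probability tending to $1$. Any other codeword is independent of the counts, so it has a given joint type with them with probability at most $2^{-DI}$, where $I$ is the mutual information of that type. There are polynomially many types. For small $\delta$, all accepted types have $I\ge J_j-\varepsilon/2$, and a union bound shows that the error probability vanishes.

Some fixed choice of pilots and codebooks does at least as well as this average. Letting $\varepsilon\to0$ gives the claimed rate.
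\end{proof}

For $\rho=0$ and $s$ dedicated address cycles, distinct addresses remove the excess altogether. Formula~\eqref{eq:ceq2} then holds throughout $n^{s-1}\ll B\le n^s$.

\subsection{Walsh Pilots}
\label{sse:walsh}

Under equal proportions, a single pilot inside a large subset is rarely read. The second scheme therefore spreads the label of a block over many motifs. It uses only the two kinds of symbols found in~\cite{Sok}: single motifs and subsets of size $k=\lfloor n/2\rfloor$.

\begin{proof}[Proof of the second part of Theorem~\ref{thm:stair}]
Fix $\varepsilon\in(0,1/2)$. Constants in this proof may depend on $\varepsilon$, $\rho$, and $L$. Reserve $w$ motifs, where $w$ is the power of two in $(\varepsilon n/2,\varepsilon n]$, and call the others data motifs. Index the non-constant rows of the Sylvester--Hadamard matrix of order $w$ by $t\in\mathbb{Z}_{w-1}$. View row $t$ as a function $\chi_t$ that is $\pm1$ on the reserved motifs and $0$ on the data motifs. These functions sum to zero and are pairwise orthogonal, so
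\begin{equation}
\label{eq:walsh}
\sum_{v:\,\chi_{t'}(v)=1}\chi_t(v)=\frac w2\,\one\{t=t'\}\,.
\end{equation}

\textit{Encoding.} Give the blocks distinct labels
\[
(a_1,\ldots,a_s,t_{s+1},\ldots,t_L)\in\cM^s\times\mathbb{Z}_{w-1}^{L-s}
\]
with $\sum_it_i=0$, in such a way that each prefix $(a_1,\ldots,a_s)$ is used at most $d=\lceil B/n^s\rceil$ times. This is possible for large $n$, because $B\ll n^{L-1}$ implies $d\le(w-1)^{L-s-1}$.

Cycle $i\le s$ holds the single motif $a_i$. Cycle $i>s$ holds the $w/2$ reserved motifs on which $\chi_{t_i}=1$, together with any $\lfloor(n-w)/2\rfloor$ data motifs. Its size is $k$.

The choices of data motifs form a binary string of length $D=B(L-s)(n-w)$, and at least $2^D/(n+1)^{B(L-s)}$ such strings are admissible. Select greedily from them a code with minimum distance greater than $\varepsilon D$. Each choice excludes at most $2^{Dh_2(\varepsilon)}$ strings, so
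\begin{equation}
\label{eq:gv}
\tau\ge(L-s)(1-\varepsilon)(1-h_2(\varepsilon))-o(1)\,.
\end{equation}

\textit{Estimating one bit.} Define
\[
\psi_v(y)=\frac{\one\{y=v\}-\rho/n}{1-\rho}\,,\qquad
\varphi_t(y)=\frac{2k\,\chi_t(y)}{(1-\rho)\,w}\,.
\]
If $y$ is read from a symbol $x$, then $\E\psi_v(y)=x(v)$ and $\E\psi_v(y)^2=O(x(v)+1/n)$. If $y$ is read from a size-$k$ symbol with label $t'$, then $\E\varphi_t(y)=\one\{t=t'\}$ by~\eqref{eq:walsh}. Moreover, $\varphi_t=O(1)$.

Fix a block $b$, a cycle $j>s$, and a data motif $v$. Using the label of $b$, put
\[
\Phi(\by)=\psi_v(y_j)\prod_{i\le s}\psi_{a_i}(y_i)\prod_{i>s,\ i\ne j}\varphi_{t_i}(y_i)\,,
\]
and let $\Sigma$ be the sum of $\Phi$ over all reads of the pool. The entries of a read are independent. Hence $\Phi$ has mean zero under every block whose label differs from that of $b$ outside cycle $j$. The zero-sum condition ensures that every block other than $b$ is of this kind. Thus $\E\Sigma$ equals $R/k$ if $v$ belongs to the $j$-th symbol of $b$, and $0$ otherwise.

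Since the numbers of reads are Poisson, the variance of $\Sigma$ is $R$ times the sum over the blocks of the second moment of $\Phi$. Grouping the blocks by their prefix $a'$ gives
\begin{align*}
\operatorname{Var}\Sigma
&\le O\Big(\frac{Rd}{n}\Big)\sum_{a'\in\cM^s}\ \prod_{i\le s}\Big(\one\{a_i'=a_i\}+\frac1n\Big)\\
&=O\Big(\frac{Rd}{n}\Big)\,,
\end{align*}
because the sum equals $2^s$. The decoder declares $v$ present if $\Sigma>R/(2k)$. By Chebyshev's inequality, it errs with probability
\[
O\Big(\frac{dn}{R}\Big)=O\Big(\frac nR+\frac{Bn}{Rn^s}\Big)=o(1)\,.
\]

\textit{Decoding.} By Markov's inequality, fewer than $\varepsilon D/2$ bits are wrong with probability tending to $1$. The nearest codeword is then the transmitted one. Letting $\varepsilon\to0$ in~\eqref{eq:gv} finishes the proof.
\end{proof}

\section{Numerical Results}
\label{sec:results}

We evaluate the limits for $L=10$ and $s=2$, the block layout of~\cite{Sok}, without interference. For an on-off input with no dark current, the output is informative only through whether it is zero. The resulting Z-channel gives
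\[
c_\eq(E,0)=\max_{\kappa}\big[h_2(\kappa p)-\kappa h_2(p)\big]\,,\quad p=1-e^{-E/\kappa}\,.
\]

\begin{table}[ht]
\centering
\caption{Rates as $n\to\infty$ for $L=10$, $s=2$, and $\rho=0$}
\label{tab:rates}
\begin{tabular}{lcccc}
\toprule
Coverage $\sigma=R/n$ & 1 & 2 & 4 & 8\\
\midrule
Two address cycles, $k=n/2$ & 5.61 & 7.47 & 7.98 & 8.00\\
Capacity $\cC_\eq$ & 6.45 & 7.61 & 7.98 & 8.00\\
Pilots with all $\theta_j=1/3$ & 6.50 & 8.40 & 9.67 & 9.99\\
\bottomrule
\end{tabular}
\end{table}

The first two rows of Table~\ref{tab:rates} differ only in that the second optimises the subset size. By Theorem~\ref{thm:linear}, no equal-proportion code gains anything further at first order. The third row uses Proposition~\ref{prop:spike} with the best on-off inputs, for which $E_j\approx0.571\sigma$. It is a lower bound on $\cC_\any$, and it comes close to ten full cycles at four reads per library motif. These values are large-library limits, and we make no claim about how closely they are attained for the eight-motif library used in the experiments of~\cite{Sok}.

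\section{Conclusion}
\label{sec:conclusion}

We have extended the Coupon Collector Channel to a pool of unlabelled blocks and found its first-order capacity for large libraries, away from the transition windows. With equal proportions and linear coverage, dedicated address cycles are optimal, even though each of them gives up order $n$ bits to convey $\log n$. Each can be recovered at the price of a factor of order $n$ in coverage. Mixing in one concentrated pilot motif recovers nearly all of the overhead for a constant factor instead, which suggests that control over mixing proportions is worth testing experimentally. The capacity inside the windows $Bn/R=\Theta(n^s)$, the regime $R\ll n$, and sharp bounds for small libraries are left open.

\end{document}
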